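# When Preview Hurts: The Exact Worst Case of Reference Tracking on a Moving Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reference-dependent Q-function yields a model-free tracking controller that reads the next $N$ reference values and treats all later ones as zero. This controller is optimal for the padded reference, but it is applied to the true one. We ask how much worse it can be than ignoring the reference altogether. Over all linear systems, weights and references, the worst cost ratio is exactly
$$(1+\Lambda_N)^2,\qquad \Lambda_N=\sum_{j=0}^{N-1}\binom{2j}{j}^2 16^{-j}.$$
Thus the worst case grows without bound as the preview gets longer. For systems of order at most $n$, it is $(\pi^{-1}\ln\min\{n,N\}+O(1))^2$. For planar references, no linear extrapolation and no exo-system acting on the last previewed value improves on the zeros, if it is chosen independently of the system. What matters is the weight on the zeros. Multiplying it by any $\beta>1$ gives the sharp horizon-independent bound $\beta/(\beta-1)$, whereas any $\beta<1$ permits infinite cost at all sufficiently long horizons. The modified controller can be learned from the original data and basis functions.

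**Keywords:** Adaptive Dynamic Programming, Optimal Tracking, Preview Control, Worst-Case Analysis, Landau Constants

## 1. Introduction

Learning-based tracking controllers commonly assume that an exo-system generates the reference. Köpf, Westermann, Flad and Hohmann [1] remove this assumption. Their Q-function takes the reference on a moving horizon as an argument and sets it to zero afterwards. They prove that value iteration learns the optimal control for this padded reference without a system model.

Since the system is unknown and the reference is arbitrary, one would like a guarantee on the true cost that depends on neither. Existing results fall into two groups.

The first group fixes the system and lets the horizon grow. Truncated preview control is optimal for white signals [2, 3], and its loss against the clairvoyant controller decays exponentially in $N$ [3, 4]. Liu and Seiler [5] prove convergence uniformly over signals of unit energy. The constants depend on the system, so these results give no bound for a given $N$ when the system is unknown.

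The second group addresses worst cases directly. $H_\infty$ preview control [5, 6] designs a different controller from a model. Couthures, Bianchin and Hendrickx [7] compute exact worst cases over norm-bounded classes of systems, for finite-horizon regulation without a reference.

Arnström [8] observes numerically that a heuristic which averages the previewed reference can do worse than no preview. We are not aware of any determination of how much harm the optimal moving-horizon tracker can do.

Our approach views the preview gains as Taylor coefficients of a function bounded by one in the unit disc. Padding with zeros takes a partial sum of this series, and Landau [9] determined how large such sums can be. We provide:

- The exact worst-case cost ratio for every horizon, and its sharp growth in the system order.
- A proof that zero padding is minimax optimal in a large class of forecasts.
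- A proof that the weight used in [1] beyond the horizon separates bounded from infinite worst cases, and a learnable controller on the bounded side.

Section 2 states the problem, and Section 3 solves it. Section 4 studies changes beyond the horizon. Section 5 gives an example and a discussion, and Section 6 concludes.

## 2. Problem Definition

Consider the system
$$x_{k+1}=Ax_k+Bu_k,\qquad x_0=0,$$
with weights $Q=C^\top C\neq0$ and $R\succ0$, where $C$ has full row rank. Fix a discount factor $\gamma\in(0,1]$. We assume that $(A,B)$ is controllable and $(\sqrt\gamma A,C)$ is detectable. The latter is no restriction, since unobservable states can be removed without changing any cost.

For a reference $r_k$, write $y_k=Cx_k$ and $d_k=Cr_k$. The true cost is
$$J=\sum_{k\ge0}\gamma^kc_k,\qquad c_k=|y_k-d_k|^2+u_k^\top Ru_k .$$
At time $k$, the controller applies the first input of the plan minimizing
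$$\sum_{t=k}^{k+N}\gamma^{t-k}c_t+\sum_{t>k+N}\gamma^{t-k}\bigl(\beta|y_t|^2+u_t^\top Ru_t\bigr).\tag{1}$$
For $\beta=1$, this is the controller learned in [1]. We keep $\beta=1$ until Section 4.2.

Let $J_N$ be its true cost, and let $J^*$ be the optimal cost when the whole reference is known. Without preview the controller stays at rest, so $J_0=\sum_k\gamma^k|d_k|^2$. All references are assumed to satisfy $0<J_0<\infty$.

**Problem 1.** For $N\ge1$, determine $\Gamma_N=\sup J_N/J_0$ over all systems, weights and references. Determine also the supremum $\Gamma_{n,N}$ over systems of order at most $n$.

**Note 1.** Replacing $(A,B)$ by $(\sqrt\gamma A,\sqrt\gamma B)$ and multiplying each signal at time $k$ by $\gamma^{k/2}$ removes the discount. The suprema therefore do not depend on $\gamma$. We work with the scaled problem and set $\gamma=1$.

## 3. Worst Case of the Moving-Horizon Tracker

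We first express the cost through the preview gains. Let $P$ be the stabilizing solution of the Riccati equation for $(A,B,Q,R)$, and put
$$h=R+B^\top PB,\quad L=-h^{-1}B^\top PA,\quad A_c=A+BL,\quad v_k=h^{1/2}(u_k-Lx_k).$$

**Definition 1 (Preview function).** With $F_j=h^{-1/2}B^\top(A_c^\top)^{j-1}C^\top$, let
$$F(z)=\sum_{j\ge1}F_jz^j,\qquad S_N(z)=\sum_{j=1}^NF_jz^j .$$

Such a series acts on sequences by $(Fd)_k=\sum_jF_jd_{k+j}$ for $k\ge0$. Its operator norm on $\ell^2$ is $\|F\|_\infty=\max_{|z|=1}\|F(z)\|$. The following lemma is the standard completion of squares.

**Lemma 1.** *The cost $J$ is finite if and only if $v\in\ell^2$, and then*
$$J=\|d\|^2-2\langle v,Fd\rangle+\|v\|^2=J^*+\|v-Fd\|^2.\tag{2}$$
*Moreover, $\|F\|_\infty\le1$, and the moving-horizon tracker is $v=S_Nd$.*

*Proof.* Allow any $x_0$. We have $x_{k+1}=A_cx_k+Bh^{-1/2}v_k$, so $v\in\ell^2$ implies $x,y,u\in\ell^2$. Conversely, $y,u\in\ell^2$ imply $x,v\in\ell^2$ by detectability.

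The Riccati equation gives $|y_k|^2+u_k^\top Ru_k=|v_k|^2+x_k^\top Px_k-x_{k+1}^\top Px_{k+1}$. Summing this identity and solving the state equation, we obtain
$$\|y\|^2+\sum_ku_k^\top Ru_k=x_0^\top Px_0+\|v\|^2,\qquad y_t=CA_c^tx_0+\sum_{j=1}^tF_j^\top v_{t-j}.\tag{3}$$
For $x_0=0$, this yields (2). It also shows that $y=F^*v$ with $\|y\|\le\|v\|$, so $\|F\|_\infty\le1$.

A nonzero $x_0$ only adds terms independent of $v$, so the minimizer is always $v=Fd$. Applying this at time $k$ to the padded reference gives $v_k=(S_Nd)_k$. ∎

For lower bounds we use scalar systems. Let $G(z)=\sum_{j\ge1}G_jz^j\neq0$ be real rational without poles in the closed unit disc. Let $\Sigma(G,\varepsilon)$ denote a minimal realization of $y_t=\sum_jG_ju_{t-j}$ with $R=\varepsilon$. It is stable, and its order is the degree of $G$.

**Lemma 2.** *For $\Sigma(G,\varepsilon)$, we have $F=G/\Delta$. Here $\Delta$ is the unique rational function without zeros or poles in the closed disc such that $\Delta(0)>0$ and $|\Delta|^2=\varepsilon+|G|^2$ on the circle. For unit rectangular pulses $d$ of length tending to infinity,*
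$$J_N/J_0\to1-2F(1)S_N(1)+S_N(1)^2.\tag{4}$$

*Proof.* The map $u\mapsto v$ has generating function $\Delta=h^{1/2}(1-zL(I-zA)^{-1}B)$. This map and its inverse are stable, because $A$ and $A_c$ are. Its modulus is given by (3). Since $F$ generates $v\mapsto y$, we have $F=G/\Delta$.

For pulses, $\|Fd-F(1)d\|$ and $\|S_Nd-S_N(1)d\|$ stay bounded while $\|d\|\to\infty$. Hence (2) gives (4). ∎

We now recall Landau's theorem [9]; see also [10, Theorem 1.2 and Corollary 5.2]. Let $\kappa_j=\binom{2j}{j}4^{-j}$ be the Taylor coefficients of $(1-z)^{-1/2}$, so that $\Lambda_N=\sum_{j<N}\kappa_j^2$. If $g=\sum g_jz^j$ satisfies $|g|\le1$ in the disc, then
$$|g_0+\dots+g_{N-1}|\le\Lambda_N.\tag{5}$$
Equality holds, with a positive sum, for
$$b(z)=z^{N-1}K(1/z)/K(z),\qquad K(z)=\sum_{j<N}\kappa_jz^j .$$
The polynomial $K$ has no zeros in the closed disc, so $b$ is a Blaschke product, with $b(1)=1$. Wallis' inequalities $\frac1{\pi(j+1)}\le\kappa_j^2\le\frac1{\pi j}$ give
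$$\pi^{-1}\ln N<\Lambda_N\le\pi^{-1}\ln N+2.\tag{6}$$

The next lemma reverses the static gain of $b$ while hardly changing its first $N$ coefficients.

**Lemma 3.** *For $0<a<1$, let*
$$\Theta_a(z)=z\,b(z)\frac{a-z}{1-az}=\sum_{j\ge1}\theta_jz^j,\qquad\lambda_a=\theta_1+\dots+\theta_N .$$
*Then $\Theta_a$ has degree at most $N+1$, has modulus one on the circle, and satisfies $\Theta_a(1)=-1$. As $a\to1$, we have $\lambda_a\to\Lambda_N$, and eventually $\theta_1,\dots,\theta_N>0$.*

*Proof.* The first three claims are immediate. The last factor tends to $1$ coefficientwise, so $\theta_{j+1}\to b_j$. It remains to show $b_j>0$ for $j<N$. Modulo $z^N$,
$$b(z)\equiv(1-z)^{-1/2}\cdot(1-z)z^{N-1}K(1/z).$$
The first $N$ coefficients of both factors are positive, because $\kappa_j$ is positive and strictly decreasing. ∎

**Theorem 1 (Exact worst case).** *For every $N\ge1$,*
$$\Gamma_N=(1+\Lambda_N)^2 .$$
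*This value is approached by stable single-input single-output systems of order at most $N+1$ that track a rectangular pulse.*

*Proof.* Let $|\zeta|=1$, and let $w_1,w_2$ be unit vectors. Applying (5) to $g(z)=w_1^*F(\zeta z)w_2/z$ gives $\|S_N\|_\infty\le\Lambda_N$. By (2),
$$J_N\le(\|d\|+\|S_Nd\|)^2\le(1+\Lambda_N)^2J_0.\tag{7}$$
For $\Sigma(\Theta_a,\varepsilon)$, Lemma 2 gives $F=\Theta_a/\sqrt{1+\varepsilon}$. The limit in (4) is then
$$1+\frac{2\lambda_a+\lambda_a^2}{1+\varepsilon}.$$
Let $\varepsilon\to0$ and $a\to1$. ∎

The effect requires neither non-minimum-phase zeros nor a comparison with $N=0$. For a fixed system, define the worst-case regret $\mathrm{Reg}_N=\sup_d(J_N-J^*)/J_0$.

**Corollary 1.**

*(a) Over stable minimum-phase scalar systems of relative degree one, $\sup J_N/J_0\ge1+\Gamma_N/4$.*

*(b) For $0\le M<N$, every system satisfies $\mathrm{Reg}_N\le\Gamma_{N-M}\,\mathrm{Reg}_M$, and the constant is sharp. In particular, at any horizon, one more previewed value can multiply the regret by a factor arbitrarily close to four.*

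*Proof.* (a) For $0<\eta<1$, put $f=(z+\eta\Theta_a)/2$. Then $\|f\|_\infty<1$, and $f/z$ has no zeros in the closed disc. By the Fejér–Riesz theorem, there is a real rational $\Delta$ without zeros or poles in the closed disc such that $\Delta(0)>0$ and $|\Delta|^2=(1-|f|^2)^{-1}$ on the circle.

Set $G=f\Delta$. Then $|\Delta|^2=1+|G|^2$, so $\Sigma(G,1)$ has preview function $f$. It belongs to the stated class. As $a,\eta\to1$, we have $F(1)\to0$ and $S_N(1)\to(1+\Lambda_N)/2$. Now use (4).

(b) By (2), $\mathrm{Reg}_N=\|F-S_N\|_\infty^2$. Applying (5) as above to $(F-S_M)/z^{M+1}$ gives $\|S_N-S_M\|_\infty\le\Lambda_{N-M}\|F-S_M\|_\infty$. The triangle inequality proves the bound.

For sharpness, take $G=z^M\Theta_a$, with $\Theta_a$ constructed for the horizon $N-M$. Then $S_M=0$ and $|(F-S_N)(1)|=(1+\lambda_a)\|F\|_\infty$. ∎

The systems in Theorem 1 grow with the horizon. The next result shows that this is necessary.

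**Theorem 2 (Dependence on the order).** *For all $n,N\ge1$,*
$$-15\le\sqrt{\Gamma_{n,N}}-\frac1\pi\ln\min\{n,N\}\le5 .$$

*Proof.* See Appendix A. ∎

**Note 2.** The proof extends Landau's estimate to rational functions of degree $n$, uniformly in $N$ and in the poles. For the related problem on polynomials of bounded degree, studied by Shapiro, Newman and Technau, see [10].

## 4. Modifications Beyond the Horizon

The second sum in (1) contains two choices: the assumed reference and its weight. We examine them in turn.

### 4.1. Replacing the Zeros by a Forecast

Let $\operatorname{rank}Q=2$, so that $d_k\in\mathbb R^2$.

**Definition 2 (Additive forecast).** An additive forecast predicts $d_{k+j}$, $j>N$, by
$$\hat d_{k,j}=\sum_{t=0}^{k+N}\varphi_{k,j,t}(d_t).$$
The Borel maps $\varphi_{k,j,t}:\mathbb R^2\to\mathbb R^2$ do not depend on the system. For fixed $k,t$, they grow at most polynomially in $j$, uniformly on bounded sets. In accordance with Lemma 1, the associated controller is
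$$v_k=(S_Nd)_k+\sum_{j>N}F_j\hat d_{k,j}.$$

Subject to the growth condition, this class contains every linear forecast, including time-varying ones with unlimited memory. It also contains every exo-system forecast $\hat d_{k,j}=f_{\rm ref}^{\,j-N}(d_{k+N})$, where $f_{\rm ref}$ may be nonlinear.

**Theorem 3 (Zero padding is minimax optimal).** *For every additive forecast, the supremum of $J/J_0$ over systems with $\operatorname{rank}Q=2$ and over references is at least $(1+\Lambda_N)^2$.*

The proof adapts the rotation averaging used to show that the Fourier projection has minimal norm [11, Chapter 6].

*Proof.* Take a scalar system $(A,B,C)$ and a pulse $\rho$ from Theorem 1, with ratio as close to $\Gamma_N$ as desired. The symbols $F,S_N,J_N,J_0$ refer to this scalar problem. Identify $\mathbb R^2$ with $\mathbb C$. For angles $\omega,\psi$, consider
$$x_{k+1}=e^{i\omega}(Ax_k+Bu_k),\qquad d_k=\xi_k\rho_k,\qquad\xi_k=e^{i(\omega k+\psi)}.$$
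Viewed over the reals, this system is controllable and stable, with two outputs. Its preview coefficients are $e^{-i\omega j}F_j$. Dividing all signals by $\xi_k$ recovers the scalar problem, so $J^*$, $J_N$ and $J_0$ are unchanged.

Let $g=(F-S_N)\rho$, which has finite support, and let $e_k=\sum_{j>N}e^{-i\omega j}F_j\hat d_{k,j}$. By (2), the forecast controller has cost
$$J=J^*+\sum_k|e_k-\xi_kg_k|^2\ \ge\ J_N-2\operatorname{Re}\sum_kg_k\sum_{j>N}F_j\,\overline{\xi_{k+j}}\,\hat d_{k,j}.\tag{8}$$

Choose $\omega$ and $\psi$ independently and uniformly. For $t\neq t'$, the map $(\omega,\psi)\mapsto(\xi_t,\xi_{t'})$ is a surjective homomorphism of the two-torus. Hence the $\xi_t$ are uniform and pairwise independent. For $t\le k+N<k+j$, this gives
$$\mathbb E\bigl[\overline{\xi_{k+j}}\,\varphi_{k,j,t}(\xi_t\rho_t)\bigr]=0.$$
Since $F_j$ decays exponentially, expectation and summation can be interchanged in (8). The last term there has mean zero, so $J\ge J_N$ for some $(\omega,\psi)$. ∎

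### 4.2. Changing the Weight on the Zeros

We return to arbitrary $Q$ and allow any $\beta>0$ in (1). Denote the true cost by $J_N^\beta$, and let $\Gamma_N^\beta=\sup J_N^\beta/J_0$.

**Theorem 4 (The weight $\beta=1$ is critical).**

*(a) Let $\beta>1$, $s=1-1/\beta$ and $t_N=(s+\Lambda_N^{-2})^{1/2}$. Then*
$$\Bigl(\frac{t_N+1}{t_N+s}\Bigr)^2\le\Gamma_N^\beta\le\frac{\beta}{\beta-1}.$$
*In particular, $\Gamma_N^\beta\to\beta/(\beta-1)$ as $N\to\infty$.*

*(b) Fix $\beta>1$, a system, and $\alpha<1$ larger than the spectral radius of $A_c$. There is a constant $c$ such that $J_N^\beta-J^*\le cN\alpha^{2N}J_0$ for all $N\ge1$ and all references.*

*(c) If $0<\beta<1$, then $\Gamma_N^\beta=\infty$ for all sufficiently large $N$.*

The upper bound in (a) is a dissipation argument of the kind used in $H_\infty$ preview control [5, 6], and (b) is analogous to the estimates in [3, 4]. The main points are that the constant in (a) is sharp and that no $\beta<1$ is safe.

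*Proof.* Let $\beta>1$. Let $W_k$ be the minimum of (1) at time $k$, and let $\hat y$ be the output of the optimal plan. The remainder of this plan is feasible at time $k+1$. Therefore
$$W_{k+1}\le W_k-c_k+|\hat y_{k+N+1}-d_{k+N+1}|^2-\beta|\hat y_{k+N+1}|^2\le W_k-c_k+\frac{\beta}{\beta-1}|d_{k+N+1}|^2 .$$
The zero plan gives $W_0\le\sum_{t\le N}|d_t|^2$. Summing and using $W_k\ge0$ proves the upper bound in (a).

For (b), express (1) through $v$ by means of (3). Stationarity in $v_k$ gives
$$v_k=(S_Nd)_k+e_k,\qquad e_k=-(\beta-1)\sum_{j>N}F_j\hat y_{k+j}.$$
In the following, $c$ denotes constants independent of $N$ and $d$. By Cauchy–Schwarz, $|e_k|^2\le c\alpha^{2N}W_k$. The plan $u=Lx$ gives
$$W_k\le c\Bigl(|x_k|^2+\sum_{j=0}^N|d_{k+j}|^2\Bigr).$$
Stability of $A_c$ gives $\|x\|\le c\|v\|$. By (3) and the upper bound in (a), $\|v\|\le(J_N^\beta)^{1/2}+\|d\|\le c\|d\|$. Thus $\|e\|^2\le cN\alpha^{2N}\|d\|^2$. Since $\|F-S_N\|_\infty\le c\alpha^N$, claim (b) follows from (2).

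The lower bound in (a) and claim (c) are proved in Appendix B. ∎

### 4.3. Learning the Modified Controller

One sweep of the value iteration in [1] fits
$$\mathcal Q^{(i+1)}(x_k,u_k,r_k,\dots,r_{k+N})=c_k+\gamma\min_u\mathcal Q^{(i)}(x_{k+1},u,r_{k+1},\dots,r_{k+N},0)$$
by least squares on recorded transitions. We display $\gamma$ here to match [1]. The excitation condition there requires the regressor matrix to have full column rank.

**Algorithm 1.**

1. Run value iteration from zero with stage cost $\beta x^\top Qx+u^\top Ru$, using only the basis functions in $(x,u)$. Call the limit $\mathcal Q^{(0)}$.
2. Starting from $\mathcal Q^{(0)}$, perform exactly $N+1$ sweeps of the iteration above.
3. Apply the input that minimizes $\mathcal Q^{(N+1)}$.

**Corollary 2.** *On any data set satisfying the excitation condition of [1], Algorithm 1 returns the controller defined by (1), using only the basis functions of [1].*

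*Proof.* Under full column rank, a fit is exact whenever its target lies in the span of the basis functions. Step 1 is therefore the Riccati iteration for $(\beta Q,R)$. It converges under our assumptions, and $V_\beta=\min_u\mathcal Q^{(0)}$ is the corresponding value function.

By induction, for $1\le i\le N+1$, the target $\mathcal Q^{(i)}$ is the minimum over $u_{k+1},\dots,u_{k+i-1}$ of
$$\sum_{j<i}\gamma^jc_{k+j}+\gamma^iV_\beta(x_{k+i}).$$
This function is quadratic and depends on each reference value only through $Cr$. The values $r_k$ and $r_{k+1}$ enter only through their own tracking errors, which the minimization does not affect. It thus has the sparsity pattern of [1, Theorem 1 and Lemma 3], so the fit is exact. For $i=N+1$, we obtain (1) minimized over all inputs but the first. ∎

## 5. Results

### 5.1. Values and an Example

Table 1 evaluates Theorems 1 and 4. The experiments in [1] use $N=10$.

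**Table 1.** Worst-case cost relative to ignoring the reference.

| $N$ | 1 | 2 | 10 | 100 | $\to\infty$ |
|---|---|---|---|---|---|
| $\beta=1$ | 4 | 5.0625 | 7.79 | 12.47 | $\infty$ |
| $\beta=2$ | $[1.66,2]$ | $[1.73,2]$ | $[1.84,2]$ | $[1.90,2]$ | 2 |

The effect already occurs for two states. Let $\gamma=1$ and
$$x_{k+1}=\begin{bmatrix}0&-0.28\\0&0.96\end{bmatrix}x_k+\begin{bmatrix}0.96\\0.28\end{bmatrix}u_k,\qquad Q=\operatorname{diag}(100,0),\quad R=1.$$
Up to a common factor in the cost, this is $\Sigma(G,0.01)$ with $G=z(0.96-z)/(1-0.96z)$. For long pulses, (4) gives
$$J_N/J_0\to1+\frac{(1.96\cdot0.96^{N-1})^2-1}{1.01}.$$
This equals $3.81$ for $N=1$ and $1.83$ for $N=10$. For every $1\le N\le17$, the output settles on the wrong side of zero, and tracking costs more than staying at rest.

### 5.2. Discussion

Theorem 1 is consistent with convergence as $N\to\infty$ for a fixed system. It shows that this convergence is far from uniform over systems. For $\gamma<1$, the extremal examples are obtained by undoing the scaling in Note 1. Their stability is then meant in the discounted sense, and their references grow like $\gamma^{-k/2}$ on a finite interval.

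The constants in Theorem 2 are not optimized, and the horizon required by our proof of Theorem 4(c) is far beyond practical values. We have not determined $\Gamma_N^\beta$ exactly for finite $N$ and $\beta>1$. Theorem 3 does not cover scalar references or non-additive forecasts, such as those that identify an exo-system online.

## 6. Conclusion

The tracker defined by a zero-padded reference can cost $(1+\Lambda_N)^2$ times as much as ignoring the reference, in the limit, and never more. For bounded order, this factor grows with the squared logarithm of the smaller of the horizon and the order. For planar references, additive forecasts cannot reduce it. Any increase of the weight beyond the horizon makes it bounded, preserves exponential convergence to the clairvoyant cost, and needs no further data.

## Appendix A. Proof of Theorem 2

For $n\ge N+1$, the claim follows from Theorem 1 and (6). The same holds for the upper bound when $n=N$. The lower bound is trivial for $n=1$.

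**A contour decomposition.** Let $g$ be analytic near the closed disc, and put $\sigma(g)=g_0+\dots+g_{N-1}$. For $0<\delta<1$, integrate
$$\frac{g(z)z^{-N}}{2\pi i(1-z)}$$
over the boundary of $\{|z|<1,\ |z-1|>\delta\}$. The residue theorem gives $\sigma(g)=I_\delta(g)+O_\delta(g)$. Here $I_\delta$ is the contribution of the arc $|z-1|=\delta$, and $O_\delta$ is that of the unit circle. The first arc has length at most $\pi\delta$, so
$$|I_\delta(g)|\le\tfrac12\max_{|z-1|=\delta,\ |z|\le1}|g(z)z^{-N}|.\tag{A.1}$$

Define $\vartheta_\delta\in(0,\pi)$ by $2\sin(\vartheta_\delta/2)=\delta$. Then $\delta/4\le\tan(\vartheta_\delta/4)\le\delta/2$. Also, $\ln\tan(\vartheta/4)$ is a primitive of $|1-e^{i\vartheta}|^{-1}$. For $|g|\le1$ and $\delta\le\delta'<1$, it follows that
$$|O_\delta(g)|\le\frac1\pi\ln\frac4\delta,\qquad|O_\delta(g)-O_{\delta'}(g)|\le\frac1\pi\ln\frac{2\delta'}\delta.\tag{A.2}$$

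Suppose in addition that $f=zg$ is a quotient of polynomials of degree at most $n$. Spijker's lemma [12] states that
$$\int_0^{2\pi}|f'(e^{i\vartheta})|\,d\vartheta\le2\pi n\|f\|_\infty .$$
As in its application to the Kreiss matrix theorem, we combine it with integration by parts. We have
$$O_\delta(g)=\frac1{2\pi}\int_{\vartheta_\delta}^{2\pi-\vartheta_\delta}f(e^{i\vartheta})w(\vartheta)e^{-iN\vartheta}d\vartheta,\qquad w=\frac1{1-e^{i\vartheta}}=\frac12+\frac i2\cot\frac\vartheta2 .$$
On this interval, $|w|\le1/\delta$, and $w$ has variation at most $2/\delta$. Hence
$$|O_\delta(g)|\le\frac1{2\pi N}\Bigl(\frac2\delta+\frac2\delta+\frac{2\pi n}\delta\Bigr)=\frac{n+2/\pi}{N\delta}.\tag{A.3}$$

**Upper bound for $n<N$.** Use (A.1) with $\delta=1/N$, then (A.2) between $1/N$ and $n/N$, and (A.3) with $\delta=n/N$. Since $(1-1/N)^{-N}\le4$,
$$|\sigma(g)|\le2+\frac1\pi\ln(2n)+1+\frac2\pi\le\frac1\pi\ln n+4 .$$
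For a system of order at most $n$, this applies to $g(z)=w_1^*F(\zeta z)w_2/z$. Thus $\|S_N\|_\infty\le\pi^{-1}\ln n+4$, and the first inequality in (7) gives the claim.

**Lower bound for $2\le n\le N$.** We replace $b$ by a Blaschke product of low degree. Put
$$\nu=n-1,\qquad\delta=\frac\nu{4N},\qquad z_0=1-\delta,\qquad\mu(z)=\frac{z-z_0}{1-z_0z}.$$
By Carathéodory's theorem [13, Theorem I.2.1 and its proof], the first $\nu$ Taylor coefficients of an analytic function bounded by one are those of a Blaschke product of degree at most $\nu$. The construction is the Schur algorithm, which preserves real coefficients.

Apply this to $b\circ\mu^{-1}$ and compose with $\mu$. We obtain a real Blaschke product $\tilde b$ of degree at most $\nu$ such that $(b-\tilde b)/\mu^\nu$ is analytic. By the maximum principle, $|b-\tilde b|\le2|\mu|^\nu$ in the disc.

On the arc $|z-1|=\delta$, $|z|\le1$, we have $|1-z_0z|\le\delta(1+z_0)=1-z_0^2$. Therefore
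$$1-|\mu(z)|^2=\frac{(1-z_0^2)(1-|z|^2)}{|1-z_0z|^2}\ge\frac{1-|z|^2}{2\delta}.$$
Since $|z|^2\ge1/2$ on this arc,
$$|\mu(z)|^{2\nu}\le e^{-2N(1-|z|^2)}\le|z|^{2N}.$$
Thus (A.1) gives $|I_\delta(b-\tilde b)|\le1$. By (A.3), $|O_\delta(\tilde b)|\le4(\nu+1+2/\pi)/\nu\le11$. Using (A.2) for $O_\delta(b)$, and then (6), we obtain
$$\sigma(\tilde b)\ge\Lambda_N-1-\frac1\pi\ln\frac{16N}\nu-11\ge\frac1\pi\ln n-14 .$$

The system $\Sigma(z\tilde b,\varepsilon)$ has order at most $n$, and $\tilde b(1)=\pm1$. Letting $\varepsilon\to0$ in (4) gives
$$\sqrt{\Gamma_{n,N}}\ge|\sigma(\tilde b)-\tilde b(1)|\ge\pi^{-1}\ln n-15 .\qquad∎$$

## Appendix B. Lower Bounds in Theorem 4

Consider $\Sigma(\Theta_a,\varepsilon)$, with $a$ so close to one that $\theta_1,\dots,\theta_N>0$. Let $T$ be the $N\times N$ lower triangular Toeplitz matrix with first column $(\theta_1,\dots,\theta_N)^\top$. It is a compression of the isometry $u\mapsto y$, so $\|T\|\le1$. In this appendix, set
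$$s=\frac{\beta-1}{\beta+\varepsilon}<1,\qquad p=(I-sT^\top T)^{-1}\mathbf e_0,\qquad q=Tp,$$
where $\mathbf e_0$ is the first unit vector. Index entries from $0$ to $N-1$, and write $p(z)=\sum p_jz^j$ and $q(z)=\sum q_jz^j$.

**An identity.** Let $f=\Theta_a/z$. The equations $q=Tp$ and $p-sT^\top q=\mathbf e_0$ say that
$$f(z)p(z)-q(z)=O(z^N),\qquad p(1/z)-sf(z)q(1/z)=1+O(z).$$
Multiply the first by $sq(1/z)$, multiply the second by $p(z)$, and add. This gives
$$p(z)p(1/z)-sq(z)q(1/z)=p_0+O(z).$$
The left side is a Laurent polynomial invariant under $z\mapsto1/z$, so it is constant. Hence
$$p(1)^2-sq(1)^2=p_0.\tag{B.1}$$
The argument also applies to complex $s$ with $|s|<1$.

**The closed loop.** At time $k$, let $\mathbf u$ stack $u_k,\dots,u_{k+N-1}$. Let $\mathbf y$ and $\mathbf d$ stack the values at times $k+1,\dots,k+N$. Then $\mathbf y=T\mathbf u+\mathbf y^\circ$, where $\mathbf y^\circ$ depends only on past inputs.

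Every square-summable trajectory from rest satisfies $\|y\|=\|u\|$. Up to terms fixed by the past and the reference, (1) therefore equals
$$(\beta+\varepsilon)\sum_{t\ge k}u_t^2-(\beta-1)|\mathbf y|^2-2\mathbf y^\top\mathbf d .$$
Since $I-sT^\top T\succ0$, the first input of the minimizer is
$$u_k=q^\top\bigl(s\mathbf y^\circ+\mathbf d/(\beta+\varepsilon)\bigr).$$
Now substitute $\mathbf y^\circ=\mathbf y-T\mathbf u$, using the actual closed-loop signals. This yields
$$p^\top\mathbf u=q^\top\bigl(s\mathbf y+\mathbf d/(\beta+\varepsilon)\bigr).$$

We use references with $d_t=0$ for $t<N$. The last relation then holds for all $k\in\mathbb Z$ when the signals are extended by zero. If the cost is finite, then $u\in\ell^2$, and the transforms $\tilde u=\sum u_kz^{-k}$ and $\tilde d=\sum d_kz^{-k}$ satisfy
$$D(z)\tilde u(z)=\frac{zq(z)}{\beta+\varepsilon}\tilde d(z),\qquad D(z)=p(z)-szq(z)\Theta_a(1/z),\tag{B.2}$$
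almost everywhere on the circle. Note that $D(1)=p(1)+sq(1)$.

**The case $\beta>1$.** The cost is finite by the upper bound already proved. Since $0<s<1$ and $T$ has nonnegative entries, the Neumann series shows that $p\ge0$ entrywise and $p_0\ge1$. Hence $D(1)>0$ and $q(1)\ge p_0\lambda_a$. By (B.1),
$$\frac{p(1)^2}{q(1)^2}=s+\frac{p_0}{q(1)^2}\le s+\lambda_a^{-2}.\tag{B.3}$$
The normalized spectra of long pulses concentrate at $z=1$, where the system has gain $-1$. Keeping only the tracking error in the cost, we obtain from (B.2)
$$\sqrt{\Gamma_N^\beta}\ge1+\frac{q(1)}{(\beta+\varepsilon)D(1)}.$$
As $\varepsilon\to0$, we have $s\to1-1/\beta$, and the right side tends to $(t+1)/(t+s)$ with $t=p(1)/q(1)$. This expression decreases in $t$. Inserting (B.3) and letting $a\to1$ proves the lower bound in (a).

**The case $\beta<1$.** Let $\tau_0=\min\{1/100,\sqrt{1-\beta}\}$, and suppose that $\ln N\ge11/\tau_0$. By (6), we can choose $a$ with $\lambda_a\ge\pi^{-1}\ln N$. Write $s=-\tau^2$. Each $\tau\in(0,\tau_0]$ corresponds to the admissible weight $\varepsilon=(1-\beta)/\tau^2-\beta>0$.

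For complex $|\tau|<1$, define the analytic function
$$E(\tau)=p(1)+i\tau q(1).$$
It satisfies $E(0)=1$ and $E'(0)=i\lambda_a$. By (B.1), $E(\tau)E(-\tau)=p_0$. By the spectral theorem, $p_0$ is a convex combination of numbers $(1+\tau^2\ell)^{-1}$ with $0\le\ell\le1$. These have positive real part. Thus $E$ has no zeros, and $\log E$ is analytic with $\log E(0)=0$.

The Euclidean norms of $p$ and $q$ are at most $(1-|\tau|^2)^{-1}$, so $|E(\tau)|\le\sqrt N/(1-|\tau|)$. Hence $\operatorname{Re}\log E\le\ln N$ for $|\tau|\le1/2$. By the Borel–Carathéodory coefficient inequality, the $j$-th Taylor coefficient of $\log E$ has modulus at most $2^{j+1}\ln N$. Consequently,
$$\operatorname{Im}\log E(\tau_0)\ge\lambda_a\tau_0-16\tau_0^2\ln N\ge\tau_0\ln N\Bigl(\frac1\pi-0.16\Bigr)>\frac\pi2 .$$

The argument of $E$ therefore equals $\pi/2$ at some $\tau_1\in(0,\tau_0)$. There $p(1)=0<q(1)$, so $D(1)<0$. Since $D(1)=1$ at $\tau=0$, we have $D(1)=0$ for some $\tau\in(0,\tau_1)$. At this value $q(1)\ne0$, because otherwise $p(1)=0$ and $E(\tau)=0$.

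Take the corresponding $\varepsilon$, and let $d$ be a unit impulse at time $N$. If the cost were finite, (B.2) would give $|\tilde u(z)|\ge c/|z-1|$ near $z=1$ for some $c>0$. This contradicts $u\in\ell^2$ and proves (c). ∎

## References

[1] F. Köpf, J. Westermann, M. Flad, S. Hohmann, Adaptive optimal control for reference tracking independent of exo-system dynamics, arXiv preprint (2019); Neurocomputing 405 (2020). Numbering follows the preprint.

[2] J. Liu, L. Lessard, P. Seiler, Stochastic LQR design with disturbance preview, arXiv:2412.06662.

[3] C. Yu, G. Shi, S.-J. Chung, Y. Yue, A. Wierman, The power of predictions in online control, NeurIPS (2020), arXiv:2006.07569.

[4] R. Zhang, Y. Li, N. Li, On the regret analysis of online LQR control with predictions, American Control Conference (2021) 697–703.

[5] J. Liu, P. Seiler, Regret of $H_\infty$ preview controllers, arXiv:2602.01420.

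[6] G. Tadmor, L. Mirkin, $H^\infty$ control and estimation with preview, Part II: Fixed-size ARE solutions in discrete time, IEEE Trans. Automat. Control 50 (2005) 29–40.

[7] A. Couthures, G. Bianchin, J. M. Hendrickx, Performance estimation reveals worst-case limitations of finite-horizon LQR, arXiv:2612.24277.

[8] D. Arnström, Reference condensation for model predictive control with preview, arXiv:2604.17098.

[9] E. Landau, Abschätzung der Koeffizientensumme einer Potenzreihe, Arch. Math. Phys. 21 (1913) 42–50, 250–255.

[10] M. Technau, Shapiro's problem on polynomials with large partial sums of coefficients, arXiv:2603.24405.

[11] E. W. Cheney, Introduction to Approximation Theory, McGraw-Hill, 1966.

[12] M. N. Spijker, On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem, BIT 31 (1991) 551–555.

[13] J. B. Garnett, Bounded Analytic Functions, Academic Press, 1981.
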